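# Cross-Validation after Screening on the Same Sample: A Square-Root Law for Irrelevant Categorical Covariates in Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional quantile function with many covariates can be estimated by screening them marginally and then cross-validating a kernel estimator on the same sample. We determine how much screening this procedure tolerates. The relevant covariates, $d\geq1$ of them continuous, are retained together with $m$ out of $p$ independent, uniformly distributed categorical noise covariates. Cross-validation (CV) searches a fine grid on which the relevant bandwidths have the optimal order and the noise covariates inflate the variance by at most $n^{o(1)}$. Let $N=n^{d/(d+4)}$. Under regularity conditions, for every marginal screening statistic, CV smooths out the noise and attains the oracle risk if $m$ and $\sqrt m\log(p/m)$ are at most $Nn^{-\epsilon}$. For arbitrary selection rules, the second quantity is replaced by $m\log(p/m)$. For binary noise, both limits on $p$ are sharp up to the factor $n^{\epsilon}$, under a further restriction on $m$ when $d\geq3$. With the statistic of Chen, Li, Li and Li (2019), the oracle property then fails whenever $\sqrt m\log(p/m)/N$ has a finite positive limit, and we find the exact loss of efficiency when $m\to\infty$.

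*Keywords*: Cross-validation, Irrelevant covariates, Nonparametric quantile regression, Screening, Selection bias

*JEL Classification*: C14, C21, C52, C55

## 1 Introduction

One attraction of kernel methods for mixed data is that cross-validation can discard irrelevant covariates while it chooses the bandwidths. Hall, Racine and Li (2004) established this for conditional densities, Hall, Li and Racine (2007) for conditional means, and Chen, Li, Li and Li (2019) for conditional quantiles. These results concern a fixed list of covariates. When the list is long, it is usually shortened first by ranking the covariates on their marginal association with the response (Fan and Lv, 2008; Li, Zhong and Zhu, 2012; He, Wang and Hong, 2013; Mai and Zou, 2015).

Chen et al. (2019) propose running both steps on one sample. They prove a sure screening theorem for the first step and an oracle theorem for CV on a fixed list. The two theorems do not combine when irrelevant covariates survive, which must happen if one keeps a prescribed number exceeding the number of relevant ones, as in their Section 5.3. A survivor was chosen because it appears to predict the response, and every observation that CV leaves out took part in that choice.

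This selection bias is familiar from Ambroise and McLachlan (2002) and Hastie, Tibshirani and Friedman (2009, Section 7.10.2). Fan, Guo and Hao (2012) quantify its effect on variance estimation in linear models, and Wasserman and Roeder (2009) avoid it by splitting the sample. Oracle results for cross-validated smoothers, such as Conn and Li (2019) and Azadkia (2019), do not include a screening step. General information bounds for adaptive analysis (Russo and Zou, 2016; Xu and Raginsky, 2017) charge about $m\log(p/m)$ for choosing $m$ covariates out of $p$. To our knowledge, the point at which marginal screening actually disables kernel CV has not been identified.

We locate this point for uniformly distributed categorical noise. Write $L=\log(p/m)$, and let $N=n^{d/(d+4)}$ be the order of the number of disjoint kernel windows. Under the assumptions of Section 3, and with $m\leq Nn^{-\epsilon}$, every marginal screening rule is harmless if
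$$\sqrt m\,L\leq Nn^{-\epsilon}.$$
No smoothness or stability of the screening statistic is needed. For binary noise, with one more bound on $m$ when $d\geq3$, the statistic of Chen et al. (2019) does harm at every fixed positive value of $\sqrt mL/N$, and we compute the loss when $m\to\infty$. In the same setting, a rule that also looks at the relevant covariates can do harm once $mL\geq Nn^\epsilon$. The square root is therefore a consequence of screening marginally.

The reason is that a marginal rule does not know which observations will share a kernel window. Within a window, the criterion does not change if the categories of a covariate are relabelled. These two facts reduce the information that each survivor passes to CV from $L$ to about $1+L^2/N$. The Fourier argument behind this bound is adapted from work on one-way communication by Gavinsky, Kempe, Kerenidis, Raz and de Wolf (2007). We combine it with an exponential inequality for the non-smooth CV criterion, obtained through the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020).

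Section 2 describes the procedure. Section 3 gives conditions for the oracle property, and Section 4 shows what happens at their boundary. Section 5 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 Screening and Conditional Quantile Estimation

We observe $(Y_i,X_i,Z_{i1},\dots,Z_{ip})$, $i=1,\dots,n$. The relevant vector $X_i$ has $d\geq1$ continuous components followed by $d'\geq0$ discrete ones, with $d,d'$ fixed. The $Z_{ij}$ are irrelevant and take values in $\mathbb Z_J=\{0,\dots,J-1\}$, where $J\geq2$ is fixed. We treat $X$ as retained, which is what sure screening provides, and study the effect of the other survivors.

Fix $\tau\in(0,1)$. Let $F(y|x)$, $f(y|x)$ and $Q(x)$ be the conditional distribution function, density and $\tau$-quantile of $Y$. Put $f_e(x)=f(Q(x)|x)$, $\psi(u)=\tau-1\{u\leq0\}$ and $\rho_\tau(u)=u\psi(u)$.

Write $\mathbf X$, $\mathbf Y$ and $\mathbf Z_j$ for the samples of $X$, $Y$ and the $j$-th irrelevant covariate. A *marginal rule* computes scores $\widehat D_j=D_n(\mathbf Y,\mathbf Z_j)$, where $D_n$ is any measurable function. It keeps the $m$ highest scores, $1\leq m<p$, breaking ties at random. The score of Chen et al. (2019) is
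$$\widehat D_j=\frac1n\sum_{i=1}^n\big|\widehat Q_j(Z_{ij})-\widehat Q_\tau\big|.\tag{2.1}$$
Here $\widehat Q_\tau$ is the sample $\tau$-quantile of $\mathbf Y$, and $\widehat Q_j(z)$ is its version with weights $\lambda_0^{1\{Z_{ij}\neq z\}}$. They take $\lambda_0\asymp n^{-2/5}$. We allow any nonrandom $\lambda_0\in[0,1/2]$.

Let $Z_i\in\mathbb Z_J^m$ collect the survivors, listed by index, and let $\nu$ be the uniform law on $\mathbb Z_J^m$. Set
$$h=n^{-1/(d+4)},\qquad N=h^{-d},\qquad k=nh^d=h^{-4},\qquad L=\log(p/m).$$
The kernel for the relevant covariates is
$$\mathcal K_a(x,x')=\prod_{s\leq d}\frac1{a_s}K\Big(\frac{x_s'-x_s}{a_sh}\Big)\prod_{s>d}(a_sh^2)^{1\{x_s\neq x_s'\}},$$
with $0^0=1$. The usual kernel $\prod_j\lambda_j^{1\{z_j\neq z_j'\}}$ for the survivors, with $\lambda_j\in[0,1]$, is proportional to
$$\Lambda(z,z')=\prod_{j=1}^m\big[1+\theta_j\big(J\,1\{z_j=z_j'\}-1\big)\big],\qquad\theta_j=\frac{1-\lambda_j}{1+(J-1)\lambda_j}.\tag{2.2}$$
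Its variance inflation factor is
$$\Gamma=\iint\Lambda^2\,d\nu\,d\nu=\prod_{j=1}^m\big[1+(J-1)\theta_j^2\big].$$
Thus $\Gamma\to1$ exactly when $\sum_j(1-\lambda_j)^2\to0$, that is, when the survivors are jointly smoothed out.

Let $\widehat Q(x,z)$ be the smallest minimizer, over $t$ in a fixed compact interval $\mathcal I$, of
$$\sum_l\rho_\tau(Y_l-t)\,\mathcal K_a(x,X_l)\,\Lambda(z,Z_l),$$
and let $\widehat Q_{-i}$ omit observation $i$. For a trimming weight $W$, the pair $(\widehat a,\widehat\lambda)$ minimizes
$$\mathrm{CV}(a,\lambda)=\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\widehat Q_{-i}(X_i,Z_i)\big)W(X_i).$$
Let $\mathrm{CV}_0$ be the same average with $Q(X_i)$ in place of the estimate. We measure accuracy at a new draw of the covariates by
$$\mathrm{ISE}(a,\lambda)=\iint\big[\widehat Q(x,z)-Q(x)\big]^2f_e(x)W(x)\,d\nu(z)\,dP_X(x).$$
A hat on $\Gamma$, $\mathrm{CV}$ or $\mathrm{ISE}$ denotes its value at $(\widehat a,\widehat\lambda)$.

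## 3 Asymptotic Theory

The law of $(X,Y)$ is fixed, while $m$ and $p$ may depend on $n$.

**ASSUMPTION 1.** *(i) The pairs $(X_i,Y_i)$ are i.i.d. The support of $X$ is the product of $[0,1]^d$ and finite sets. On it, the density $f_X$ is positive and twice continuously differentiable in the continuous arguments.*

*(ii) Every $Q(x)$ is interior to $\mathcal I$. For $y\in\mathcal I$, $F(y|x)$ is twice continuously differentiable in $(y,x_1,\dots,x_d)$ and $f(y|x)>0$.*

*(iii) The conditional density exists on all of $\mathbb R$, and $\Xi(Y)=\sup_xf(Y|x)/f_Y(Y)$ has moments of all orders.*

**ASSUMPTION 2.** *The $Z_{ij}$, $i\leq n$, $j\leq p$, are independent, uniform on $\mathbb Z_J$, and independent of $(\mathbf X,\mathbf Y)$.*

**ASSUMPTION 3.** *$K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. The weight $W\geq0$ is bounded, vanishes near the boundary of $[0,1]^d$, and has positive mean.*

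**ASSUMPTION 4.** *(i) The vector $a$ is searched on a grid in a compact box $\mathcal A\subset(0,\infty)^d\times[0,\infty)^{d'}$. The $\lambda_j$ are searched on a common grid in $[0,1]$ containing $1$. The grids are nonrandom, with mesh at most $1/n$ and polynomially many points in each coordinate.*

*(ii) The search is restricted to $\sum_j(1-\lambda_j)^2\leq R_n$, where $R_n\to\infty$ and $R_n=o(\log n)$.*

**REMARK 3.1.** No moment of $Y$ is required. Assumption 1(iii) prevents the response from revealing the position of $X$ too precisely. It holds in location models with Student errors, where $\Xi$ is bounded, and with normal errors, where $\Xi(y)\leq Ce^{C|y|}$. Assumption 2 with $J=2$ is the noise design in Section 5.3 of Chen et al. (2019). Assumption 4(ii) confines the search to $\Gamma=n^{o(1)}$. If $m=o(\log n)$, one can take $R_n\geq m$, and it imposes no constraint.

To describe the limiting risk, put $\varphi_x(x')=f_X(x')[\tau-F(Q(x)|x')]$ and $\mu_2=\int u^2K(u)\,du$. Write $x'\sim_sx$ when the two points differ only in coordinate $s$. The bias and variance coefficients are
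$$b(x;a)=\frac1{f_X(x)f_e(x)}\Big[\frac{\mu_2}2\sum_{s\leq d}a_s^2\,\partial_s^2\varphi_x(x)+\sum_{s>d}a_s\sum_{x'\sim_sx}\varphi_x(x')\Big],$$
$$\sigma^2(x;a)=\frac{\tau(1-\tau)\big(\int K^2\big)^d}{a_1\cdots a_d\,f_X(x)f_e^2(x)},$$
where $\partial_s$ acts on the argument $x'$ of $\varphi_x$. Define
$$\mathcal M(a,\Gamma)=\mathsf E\big\{[b^2(X;a)+\Gamma\sigma^2(X;a)]f_e(X)W(X)\big\}.$$

**ASSUMPTION 5.** *On $(0,\infty)^d\times[0,\infty)^{d'}$, the function $\mathcal M(\cdot,1)$ has a unique minimizer $a^0$, and $a^0\in\mathcal A$.*

Let $\mathcal M_0=\mathcal M(a^0,1)$. An oracle that drops all irrelevant covariates and uses $a^0$ has ISE asymptotic to $\mathcal M_0/k$. The two-step procedure has the *oracle property* if
$$\widehat\Gamma\to_P1,\qquad\widehat a\to_Pa^0,\qquad k\,\widehat{\mathrm{ISE}}\to_P\mathcal M_0.\tag{3.1}$$

**THEOREM 3.1.** *Let Assumptions 1–5 hold. Suppose that, for some $\epsilon>0$,*
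$$m\leq Nn^{-\epsilon}\qquad\text{and}\qquad\sqrt m\,\log(p/m)\leq Nn^{-\epsilon}.\tag{3.2}$$
*Then (3.1) holds for every sequence of marginal rules.*

For comparison, the next result covers arbitrary rules. It also allows arbitrary irrelevant covariates, with joint law $\nu$, provided that their kernels are nonnegative and, after normalization, satisfy
$$\int\Lambda(z,z')\,d\nu(z')=1,\qquad\sup_z\int\big[\Lambda(z,z')^q+\Lambda(z',z)^q\big]d\nu(z')\leq n^{o(1)}\tag{3.3}$$
for each fixed $q$, uniformly over the kernels searched. The kernels (2.2) satisfy (3.3), because each factor has $q$-th moment at most $1+C_q\theta_j^2$.

**THEOREM 3.2.** *Let Assumptions 1–5 hold, with $m\leq Nn^{-\epsilon}$ and $m\log(p/m)\leq Nn^{-\epsilon}$. Then (3.1) holds however the $m$ survivors are chosen from the data.*

*The conclusion remains true for i.i.d. irrelevant vectors with any law $\nu$, independent of $(\mathbf X,\mathbf Y)$, if each set of $m$ covariates carries at most $n^{Cm}$ nonrandom kernels that satisfy (3.3) and include $\Lambda\equiv1$.*

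**REMARK 3.2.** The two conditions are equivalent for bounded $m$ and separate as $m$ grows. With $d=1$ and $m\asymp n^{1/10}$, Theorem 3.2 permits $\log p$ up to $n^{1/10-\epsilon}$, whereas Theorem 3.1 permits $n^{3/20-\epsilon}$. If $p$ is polynomial in $n$, either theorem allows $Nn^{-\epsilon}$ irrelevant survivors, compared with a fixed number of irrelevant covariates in Theorem 3.1 of Chen et al. (2019).

## 4 Extension to the Critical Dimension

In this section $J=2$, with categories coded as $\pm1$, and for some $\epsilon>0$,
$$m\leq n^{-\epsilon}\min\{N,k^{2/3}\}.\tag{4.1}$$
For $d\leq2$ this is the first condition in (3.2). Let $Q_\tau$ be the unconditional $\tau$-quantile of $Y$, and define
$$\xi(y)=\frac{\psi(y-Q_\tau)}{\sqrt{\tau(1-\tau)}},\qquad\varrho(x)=\mathsf E\big[\xi(Y)\psi(Y-Q(X))\,\big|\,X=x\big],\qquad\kappa=\mathsf E\Big[\frac{\varrho^2(X)W(X)}{f_e(X)}\Big].$$
With $F=F(Q_\tau|x)\in(0,1)$, we have $\sqrt{\tau(1-\tau)}\,\varrho(x)=\min(F,\tau)-\tau F>0$. Hence $\kappa>0$.

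For $\chi\geq0$, let $\mathcal E\geq1$ solve
$$\mathcal E\sqrt{\log\mathcal E}=\sqrt{d+4}\;\kappa\chi/\mathcal M_0.\tag{4.2}$$
Let $a[t]$ be obtained from $a$ by multiplying its first $d$ coordinates by $t$ and the others by $t^2$.

**THEOREM 4.1.** *Let Assumptions 1–5 and (4.1) hold with $J=2$. Use the score (2.1), and suppose that $\sqrt m\log(p/m)/N\to\chi\in[0,\infty)$.*

*(i) If $\chi=0$, the oracle property holds.*

*(ii) If $\chi>0$, there is $c>0$ such that $\widehat\Gamma\geq1+c$ and $k\,\widehat{\mathrm{ISE}}\geq\mathcal M_0+c$ with probability tending to one.*

*(iii) If $m\to\infty$ and $a^0[\mathcal E^{1/4}]\in\mathcal A$, then*
$$\widehat\Gamma\to_P\mathcal E^{(d+4)/4},\qquad\frac{k\,\widehat{\mathrm{ISE}}}{\mathcal M_0}\to_P\mathcal E,\qquad\frac{2k(\widehat{\mathrm{CV}}-\mathrm{CV}_0)}{\mathcal M_0}\to_P\mathcal E(1-2\log\mathcal E).$$

**REMARK 4.1.** For the oracle, the last two ratios both tend to one. At the critical dimension the true error rises while the cross-validated error falls, and the relation between them does not depend on the model. A true increase of 50% appears as a reduction of about 72% in excess check loss. Once $\mathcal E>\sqrt e$, the fit appears to predict better than the true quantile function.

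The last theorem shows that Theorem 3.1 depends on the rule being marginal, and that the bound on $p$ in Theorem 3.2 has the right exponent.

**THEOREM 4.2.** *Let Assumptions 1–5 and (4.1) hold with $J=2$, and let $m\log(p/m)\geq Nn^{\epsilon}$. There is a randomized score based on $(\mathbf X,\mathbf Y,\mathbf Z_j)$ such that keeping the $m$ highest scores leads to the conclusion of Theorem 4.1(ii).*

## 5 Conclusions

For uniform categorical noise, the cost of marginal screening to kernel CV is governed by $\sqrt m\log(p/m)$, measured against the number of kernel windows. When this quantity and $m$ are polynomially smaller than that number, no marginal statistic can mislead the criterion at first order. At the boundary, the quantile screening statistic makes CV retain noise and report an improvement.

Our results do not cover $m$ of order $N$ or larger, which includes the popular choice $m=n/\log n$, or searches outside Assumption 4. We do not claim the square-root law for unbalanced, dependent or continuous noise, since its proof uses independence and the symmetry between categories. The margin $n^{-\epsilon}$ in the bound on $p$ has been removed only for the score (2.1).

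## Appendix A: Proofs of the Asymptotic Results

Constants $C,c>0$ may change from line to line. Bounds hold for large $n$, uniformly over the search set. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Blocks.** Let $\bar a$ bound the coordinates of $\mathcal A$. Tile $\mathbb R^d$ by cubes $B$ of side $\bar ah$, of which $O(N)$ meet $[0,1]^d$. An observation lies in $B$ if its continuous covariates do. Let $B^+$ be the union of $B$ and its neighbours. Colour the cubes periodically with $3^d$ colours, so that the sets $B^+$ of each colour tile $\mathbb R^d$. Put
$$\Delta_i(t)=\rho_\tau(Y_i-t)-\rho_\tau(Y_i-Q(X_i)),\qquad T_B=\sum_{X_i\in B}W(X_i)\,\Delta_i\big(\widehat Q_{-i}(X_i,Z_i)\big).$$
Let $T_B'$ be $n$ times the contribution of $x\in B$ to the ISE. Then
$$k(\mathrm{CV}-\mathrm{CV}_0)=N^{-1}\sum_BT_B,\qquad k\,\mathrm{ISE}=N^{-1}\sum_BT_B'.$$
Both $T_B$ and $T_B'$ depend only on observations in $B^+$. For the kernel (2.2) they also have the following invariance.

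**(R)** *They are unchanged if the same element of $\mathbb Z_J$ is added to one retained covariate for all observations in $B^+$.*

For $T_B'$, this uses the integration over $z$.

**The design.** Write $K_l=\mathcal K_a(x,X_l)$. There are sets $\mathcal X_n$ with $\mathsf P(\mathbf X\in\mathcal X_n)\to1$ on which each $B^+$ contains at most $Ck$ observations and, uniformly in $a$ and in $x$ with $W(x)>0$,
$$\frac1k\sum_lK_l\to f_X(x),\qquad\frac1k\sum_lK_l^2\to\frac{f_X(x)(\int K^2)^d}{a_1\cdots a_d},\qquad\frac1{\sqrt k}\sum_lK_l\big[\tau-F(Q(x)|X_l)\big]\to f_X(x)f_e(x)b(x;a).\tag{A.1}$$
The expectations converge by Taylor's formula and $h^2=k^{-1/2}$. Bernstein's inequality on a polynomial net bounds the fluctuations by $C\sqrt{\log n/k}$ in the first two sums, and by $Ch\sqrt{\log n}$ in the third, whose summands are $O(h)$. Deleting one term changes none of the limits.

By the law of large numbers, we may also require that on $\mathcal X_n$ the sample averages of $b^2f_eW$, $\sigma^2f_eW$ and $\varrho^2W/f_e$ converge uniformly in $a$.

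**Reference models.** Under $\mathsf P_0$, the $Z_i$ are i.i.d. with law $\nu$ and independent of $(\mathbf X,\mathbf Y)$, and $\Lambda$ is any kernel satisfying (3.3). Under $\mathsf P_\beta$, we have $J=2$, the kernel is (2.2), and given $(\mathbf X,\mathbf Y)$ the $Z_{ij}$, $j\leq m$, are independent signs with means $\beta\xi(Y_i)$. For $\mathsf P_\beta$ we always assume (4.1) and
$$\chi_n:=\sqrt m\,k\beta^2/2=O(1).$$
These conditions imply $m\beta\leq Cm^{3/4}k^{-1/2}\to0$.

**LEMMA A.1.** *Let $g\leq e^\ell$ be a probability density with respect to the uniform law on $\mathbb Z_J^n$, where $\ell\geq1$ is an integer. Assign the $n$ coordinates independently to classes, each coordinate having probability at most $\alpha$ of entering any given class. Given the classes, let $\bar g$ be the density obtained from $g$ by adding one independent uniform element of $\mathbb Z_J$ to all coordinates of each class. Then*
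$$\mathsf E\,\mathrm{KL}(\bar g\,\|\,1)\leq2+240J^2\alpha\ell^2.$$

**LEMMA A.2.** *Fix $\eta>0$ and condition on $\mathbf X\in\mathcal X_n$. Under $\mathsf P_0$ or $\mathsf P_\beta$,*
$$\|T_B\|_q+\|T_B'\|_q\leq q\,n^\eta\qquad\text{for all }q\geq2.$$
*This remains true if the means under $\mathsf P_\beta$ are multiplied by fixed signs $s_{ij}$.*

**LEMMA A.3.** *Under $\mathsf P_\beta$, for $\mathbf X\in\mathcal X_n$,*
$$\begin{aligned}k\,\mathsf E(\mathrm{ISE}\,|\,\mathbf X)&=\mathcal M(a,\Gamma)+k\beta^2\kappa\|\theta\|_2^2+o(\Gamma),\\2k\,\mathsf E(\mathrm{CV}-\mathrm{CV}_0\,|\,\mathbf X)&=\mathcal M(a,\Gamma)+k\beta^2\kappa\big(\|\theta\|_2^2-2\|\theta\|_1\big)+o(\Gamma).\end{aligned}\tag{A.2}$$
*Under $\mathsf P_0$ the same holds without the terms in $\beta$.*

**Changing the law.** Fix a reference model, a colour and $t>0$. Let $\Omega$ be the event that $\mathbf X\in\mathcal X_n$ and that, at some point of the search set, the sum of the $T_B$ or of the $T_B'$ over that colour differs from its reference mean given $\mathbf X$ by more than $tN$.

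Given $\mathbf X$, the summands are independent. Lemma A.2 and Bernstein's inequality bound each deviation probability by $2\exp(-cNn^{-2\eta})$. Suppose the logarithm of the number of search points is at most $Nn^{-\epsilon/2}$, as it is when $m\leq Nn^{-\epsilon}$. Since $\eta$ is arbitrary, a union bound gives
$$\mathsf P_{\rm ref}(\Omega)\leq\exp(-Nn^{-\eta})\qquad\text{for every fixed }\eta>0.\tag{A.3}$$
For any law $\mathsf P'$, the data processing inequality gives $\mathsf P'(\Omega)\log[1/\mathsf P_{\rm ref}(\Omega)]\leq\mathrm{KL}(\mathsf P'\|\mathsf P_{\rm ref})+\log2$. Consequently,
$$\mathrm{KL}(\mathsf P'\|\mathsf P_{\rm ref})=O(Nn^{-c})\quad\Longrightarrow\quad\mathsf P'(\Omega)\to0.\tag{A.4}$$
If $\Omega$ has vanishing probability under the true law for all colours and all $t$, then (A.2) holds for the criteria themselves, with remainder $o_P(1)\Gamma$ uniformly over the search set. We call this the *uniform expansion*.

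**The survivors.** Convert the scores to randomized upper-tail probabilities given $(\mathbf X,\mathbf Y)$. These are independent uniform variables, and the survivors have the $m$ smallest. The next smallest, $\pi$, is independent of $(\mathbf X,\mathbf Y)$. Markov's inequality, applied to $\pi$ and to the number of uniform variables below $m/(np)$, gives
$$\mathsf P\big(e^{-L}/n\leq\pi\leq ne^{-L}\big)\geq1-3/n.\tag{A.5}$$
Given $(\mathbf X,\mathbf Y,\pi)$, the retained columns are i.i.d. with a density $g\leq1/\pi$ with respect to the uniform law. For a marginal rule, $g$ depends only on $(\mathbf Y,\pi)$.

**PROOF OF THEOREM 3.1.** Fix a colour, and classify the observations by the tile $B^+$ in which they lie. For each tile and each retained column, add an independent uniform element of $\mathbb Z_J$. By (R), this does not affect whether $\Omega$ occurs.

With probability tending to one, the event in (A.5) holds and $\max_i\Xi(Y_i)\leq n^{\epsilon/2}$. Both conditions concern only $(\mathbf Y,\pi)$. When either fails, replace the retained columns by fresh uniform ones. Let $\mathsf P'$ be the resulting law. The replacement changes probabilities by $o(1)$.

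Condition on $(\mathbf Y,\pi)$ satisfying both conditions. Then $g$ is fixed, and $g\leq e^\ell$ with $\ell=\lceil L+\log n\rceil$. The $X_i$ are conditionally independent, with
$$\mathsf P(X_i\in B^+\,|\,\mathbf Y,\pi)\leq\Xi(Y_i)P_X(B^+)\leq Cn^{\epsilon/2}/N.$$
Lemma A.1, the chain rule and (3.2) give
$$\mathrm{KL}(\mathsf P'\|\mathsf P_0)\leq Cm\big(1+n^{\epsilon/2}\ell^2/N\big)=O(Nn^{-\epsilon}).$$
By (A.4), the uniform expansion holds with $\beta=0$.

As $\mathcal M(a,\Gamma)\geq c\Gamma$, both $2k(\mathrm{CV}-\mathrm{CV}_0)$ and $k\,\mathrm{ISE}$ equal $\mathcal M(a,\Gamma)[1+o_P(1)]$ uniformly. Comparison with $\lambda=(1,\dots,1)$ and grid points tending to $a^0$ gives $\mathcal M(\widehat a,\widehat\Gamma)\leq\mathcal M_0+o_P(1)$. Since
$$\mathcal M(a,\Gamma)\geq\mathcal M(a,1)+c(\Gamma-1),\tag{A.6}$$
Assumption 5 and compactness yield (3.1). □

**PROOF OF THEOREM 3.2.** Take $Z_i$ to be the whole vector of irrelevant covariates, so that the true law is $\mathsf P_0$. Pool the kernels of all subsets of size $m$. The logarithm of the number of search points is at most $m(L+1)+Cm\log n\leq Nn^{-\epsilon/2}$. By (A.3), the uniform expansion holds for all subsets at once, and the last paragraph of the preceding proof applies. □

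The next lemma identifies the law of the survivors selected by (2.1).

**LEMMA A.4.** *Under the conditions of Theorem 4.1, let $\beta=\sqrt{2L/n}$. Change the sign of each retained column, if necessary, so that $\sum_iZ_{ij}\xi(Y_i)\geq0$. On an event determined by $(\mathbf Y,\pi)$ whose probability tends to one, the divergence of the conditional law of such a column from its conditional law under $\mathsf P_\beta$ is at most $C(\log n+L^{5/4}n^{-1/4})$.*

**PROOF OF THEOREM 4.1.** With this $\beta$ we have $\chi_n=\sqrt mL/N\to\chi$. Changing the sign of a column affects neither criterion. Off the event in Lemma A.4, replace the columns by draws from $\mathsf P_\beta$. The total divergence is then at most
$$Cm\big(\log n+L^{5/4}n^{-1/4}\big)\leq Cm\log n+CNm^{3/8}k^{-1/4}=O(Nn^{-3\epsilon/8}).$$
By (A.4), the uniform expansion holds. With $u=\|\theta\|_1/\sqrt m$, the leading term of $2k(\mathrm{CV}-\mathrm{CV}_0)$ is
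$$\mathcal C_n=\mathcal M(a,\Gamma)+2\kappa\chi_nm^{-1/2}\|\theta\|_2^2-4\kappa\chi_nu.$$
Since $u^2\leq\|\theta\|_2^2\leq\Gamma-1$, we have $\mathcal C_n\geq c\Gamma-C\sqrt\Gamma$, and hence $\widehat\Gamma=O_P(1)$. The comparison points below satisfy Assumption 4(ii), and rounding them to the grid changes $\mathcal C_n$ by $o(1)$.

(i) If $\chi=0$, the terms in $\chi_n$ vanish for bounded $\Gamma$, and we conclude as for Theorem 3.1.

(ii) At $a=a^0$ and $\theta_j=u/\sqrt m$, with $u\leq1$, we have $\mathcal C_n\leq\mathcal M_0+Cu^2-4\kappa\chi_nu$. For a small fixed $u$ this is at most $\mathcal M_0-c$. Everywhere, $\mathcal C_n\geq\mathcal M_0-4\kappa\chi_nu$. Thus $\widehat u$ is bounded away from zero with probability tending to one. The claim follows from $\widehat\Gamma\geq1+\widehat u^2$, (A.6) and the expansion of the ISE.

(iii) Put $\gamma=4/(d+4)$. The identity $\mathcal M(a[t],t^{d+4})=t^4\mathcal M(a,1)$ shows that $\mathcal M(a,\Gamma)\geq\mathcal M_0\Gamma^\gamma$, with equality at $a=a^0[\Gamma^{1/(d+4)}]$. Convexity of $\log(1+t^2)$ on $[0,1]$ gives $\log\Gamma\geq m\log(1+u^2/m)=u^2-o(1)$ for bounded $u$. Therefore, for bounded $\Gamma$,
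$$\mathcal C_n\geq\Phi\big(\sqrt{\log\Gamma}\big)+\big[\mathcal M(a,\Gamma)-\mathcal M_0\Gamma^\gamma\big]-o(1),\qquad\Phi(v)=\mathcal M_0e^{\gamma v^2}-4\kappa\chi v.$$
The function $\Phi$ is strictly convex. Its minimizer $v_*$ satisfies $\gamma v_*\mathcal M_0e^{\gamma v_*^2}=2\kappa\chi$. By (4.2), $e^{\gamma v_*^2}=\mathcal E$ and $\Phi(v_*)=\mathcal M_0\mathcal E(1-2\log\mathcal E)$.

The point $a=a^0[\mathcal E^{1/4}]$, $\theta_j=v_*/\sqrt m$ gives $\mathcal C_n\to\Phi(v_*)$. Hence the minimized criterion tends to $\Phi(v_*)$, while $\log\widehat\Gamma\to_Pv_*^2$ and $\mathcal M(\widehat a,\widehat\Gamma)\to_P\mathcal M_0\mathcal E$. Since $k\beta^2\to0$, the three limits follow. □

**PROOF OF THEOREM 4.2.** Choose $\beta$ so that $\chi_n=1$. Group the cubes into larger cubical regions with $\varsigma=\lceil n^{\epsilon/(2d)}\rceil$ cubes along each side. There are $O(N/\varsigma^d)$ regions. Define a density on $\{\pm1\}^n$ by
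$$g_0(\mathbf z)=\prod_{\text{regions }R}\ \frac12\sum_{s=\pm1}\ \prod_{X_i\in R}\big[1+s\beta\xi(Y_i)z_i\big].$$
Here $L\geq n^{2\epsilon}$. For $\mathbf X\in\mathcal X_n$, inequality (B.3) below gives
$$\log\|g_0\|_2^2\leq C(N/\varsigma^d)(\varsigma^dk\beta^2)^2\leq CNn^{\epsilon/2}/m\leq L/4.$$
Use the scores $g_0(\mathbf Z_j)/U_j$, with independent uniform $U_j$. Given the $(m+1)$-th highest score $M$, the survivors have density proportional to $\min(g_0,M)$, and
$$M\pi=\int\min(g_0,M)\geq1-e^{L/4}/M.$$
As $\pi$ decreases in $M$, (A.5) forces $M>e^{L/2}$ with probability tending to one. The joint law of the survivors is then within $me^{-L/4}=o(1)$ of $g_0^{\otimes m}$ in total variation.

Under $g_0^{\otimes m}$, condition on the signs attached to the regions and columns. Lemma A.2 applies, and so does (A.3). If $B^+$ lies in one region, (R) shows that $T_B$ and $T_B'$ have the same means as under $\mathsf P_\beta$. The other cubes number $O(N/\varsigma)$, and by Lemma A.2 their means total $o(N)$ in both models. The uniform expansion therefore holds with $\chi_n=1$, and the proof of Theorem 4.1(ii) applies. □

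## Appendix B: Proofs of the Technical Lemmas

**PROOF OF LEMMA A.1.** Index the characters of $\mathbb Z_J^n$ by $v\in\mathbb Z_J^n$, and let $|v|$ be the number of nonzero coordinates. Passing from $g$ to $\bar g$ keeps the Fourier coefficient $\widehat g(v)$ if the coordinates of $v$ sum to zero in every class, and deletes it otherwise. Let $p_v$ be the probability that it is kept. Two applications of Jensen's inequality give
$$\mathsf E\,\mathrm{KL}(\bar g\|1)\leq\log\mathsf E\|\bar g\|_2^2=\log\sum_vp_v|\widehat g(v)|^2.$$

We claim that $p_v\leq(8r\alpha)^{r/2}$ for $1\leq r\leq|v|$. We may assume $2r\alpha\leq1$. Choose $r$ nonzero coordinates and condition on the classes of all other coordinates. Let $O$ be the set of classes in which those other coordinates have nonzero sum. For $v$ to be kept, we need $|O|\leq r$, and each chosen coordinate must enter $O$ or share a class with another chosen coordinate. Revealing them in turn, at least $r/2$ must enter $O$ or a class already revealed. Each does so with conditional probability at most $2r\alpha$. Thus $p_v\leq2^r(2r\alpha)^{r/2}$, as claimed.

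The hypercontractivity theorem for finite product spaces (O'Donnell, 2014, Chapter 10) gives, for $0<t\leq1$,
$$\sum_v(t/J)^{|v|}|\widehat g(v)|^2\leq\|g\|_{1+t}^2.$$
The right side is at most $e^{2t\ell}$, since $g$ is a density bounded by $e^\ell$. Taking $t=r/(2\ell)$ yields $\sum_{|v|=r}|\widehat g(v)|^2\leq(2eJ\ell/r)^r$ for $1\leq r\leq2\ell$. With $y=32e^2J^2\alpha\ell^2$, these levels contribute at most
$$\sum_{r\geq1}(y/r)^{r/2}=\sum_{r\geq1}2^{-r}(4y/r)^{r/2}\leq e^{2y/e}\leq e^y.$$
Level zero contributes one. If $16e\alpha\ell\leq1$, the levels above $2\ell$ contribute at most $\|g\|_2^2(16\ell\alpha)^\ell\leq1$, so the expected divergence is at most $\log3+y$. Otherwise, $\mathrm{KL}(\bar g\|1)\leq\ell\leq16e\alpha\ell^2\leq y$. □

For the next three proofs, condition on $\mathbf X\in\mathcal X_n$. Fix $z$ and $x$ with $W(x)>0$, and write $Q=Q(x)$ and $\Lambda_l=\Lambda(z,Z_l)$. Define
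$$H(t)=\sum_lK_l\Lambda_l\big[1\{Y_l\leq t\}-\tau\big],\qquad G=\sum_lK_lf(Q|X_l),\qquad\zeta=\widehat Q(x,z)-Q,\qquad\zeta^*=-H(Q)/G.$$
One index may be omitted from the sums. For $\min\mathcal I\leq t<\max\mathcal I$, we have $\widehat Q(x,z)\leq t$ exactly when $H(t)\geq0$. For small fixed $\eta>0$, let $\mathcal L$ be the event that $\Lambda_l\leq n^\eta$ whenever $K_l>0$.

**LEMMA B.1.** *Under $\mathsf P_0$, for all $q\geq2$,*
$$\|\zeta1_{\mathcal L}\|_q\leq Cn^\eta\sqrt{q/k}.\tag{B.1}$$
*For each fixed $q$,*
$$\|\zeta\|_q\leq n^{o(1)}k^{-1/2},\qquad\|\zeta-\zeta^*\|_q\leq n^{o(1)}k^{-3/4}.\tag{B.2}$$

**PROOF OF LEMMA B.1.** Define $\widetilde H$ using $\min(\Lambda_l,n^\eta)$ in place of $\Lambda_l$, so that $\widetilde H=H$ on $\mathcal L$. By (3.3), both $\mathsf P(\mathcal L^c)$ and $|\mathsf E\widetilde H-\mathsf EH|$ decay faster than any power of $n$. By (A.1) and Assumption 1(ii), $|\mathsf EH(Q)|\leq C\sqrt k$, the slope of $\mathsf EH$ on $\mathcal I$ lies between $ck$ and $Ck$, and
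$$\mathsf E[H(t)-H(Q)]=G(t-Q)+O\big(k(t-Q)^2\big).$$
Hoeffding's inequality for $\widetilde H(Q\pm s)$ gives $\mathsf P(|\zeta|>s,\mathcal L)\leq2\exp(-cks^2n^{-2\eta})$ for $s\geq Ck^{-1/2}$. This proves (B.1) and the first part of (B.2).

The rest is the argument of Bahadur (1966). Let $\delta=n^{2\eta}k^{-1/2}$. For $|t-Q|\leq\delta$, the variance of $\widetilde H(t)-\widetilde H(Q)$ is at most $Cn^{4\eta}\sqrt k$. Apply Bernstein's inequality on a grid of mesh $1/k$, and use monotonicity between grid points. Outside an event of superpolynomially small probability, $\mathcal L$ holds, $|\zeta|\leq\delta$, and all these centred increments are at most $Cn^{3\eta}k^{1/4}$.

There are almost surely no ties among the $Y_l$, so $|H(Q+\zeta)|\leq Cn^\eta$ there. Hence $|G\zeta+H(Q)|\leq Cn^{4\eta}k^{1/4}$. On the exceptional event, use boundedness of $\zeta$, (3.3) and Cauchy–Schwarz. As $\eta$ is arbitrary, (B.2) follows. □

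These bounds transfer to $\mathsf P_\beta$. Given $(\mathbf X,\mathbf Y)$, restrict one column to a set $A$ of observations and average its density over a change of sign. The squared $L^2$ norm of the result is
$$\sum_{S\subset A,\ |S|\text{ even}}\ \prod_{i\in S}\beta^2\xi(Y_i)^2\leq\cosh(C|A|\beta^2)\leq\exp(C|A|^2\beta^4).\tag{B.3}$$
For $m$ columns on $B^+$, the product of these bounds is $\exp(C\chi_n^2)=O(1)$. Thus any function $\Psi$ of the observations in $B^+$ with the invariance (R) satisfies
$$\mathsf E_\beta|\Psi|\leq C(\mathsf E_0\Psi^2)^{1/2}.\tag{B.4}$$
Fixed signs $s_{ij}$ do not alter (B.3). In particular, (B.2) holds under $\mathsf P_\beta$ for the leave-one-out estimate at $(X_i,Z_i)$, and also when $z$ is drawn independently from $\nu$.

**PROOF OF LEMMA A.2.** By (B.4) we may work under $\mathsf P_0$. Since $\eta$ is arbitrary and norms increase with $q$, it suffices to prove the bound $Cqn^{2\eta}$ for $q\geq\log n$.

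Whatever the data, (3.3) gives $\nu\{z:\max_l\Lambda(z,Z_l)>n^\eta\}\leq n^{-2}$. As $nP_X(B)\leq Ck$, Minkowski's inequality and (B.1) give $\|T_B'\|_q\leq Cqn^{2\eta}$. We treat $T_B$ in three steps, considering only $i$ with $X_i\in B$ and $W(X_i)>0$.

*Step 1: irregular weights.* Call a pair of distinct observations in $B^+$ heavy if $\Lambda(Z_i,Z_l)$ or $\Lambda(Z_l,Z_i)$ exceeds $n^\eta$. Given either member, this has probability at most $n^{-3}$. If at least $2s$ observations belong to heavy pairs, those pairs contain a forest with $s$ edges. Removing leaves in turn shows that a given such forest is heavy with probability at most $n^{-3s}$, and there are at most $n^{2s}$ of them. The number of observations in heavy pairs therefore has $L^q$ norm at most $Cq$.

For a small constant $c_1$, the probability that $i$ is in no heavy pair but $\sum_{l\neq i}\mathcal K_a(X_i,X_l)\Lambda(Z_i,Z_l)<c_1k$ is at most $\exp(-ckn^{-2\eta})$. This is Hoeffding's inequality for the truncated sum. The number of such $i$ has $L^q$ norm at most $Ck\exp(-ckn^{-2\eta}/q)\leq Cqn^{2\eta}$.

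Since $|\Delta_i|\leq C$ on $\mathcal I$, both groups satisfy the required bound. Call the remaining observations regular. Regularity depends only on the covariates, and the normalized weights of a regular $i$ satisfy $w_{il}\leq\omega:=Cn^\eta/k$.

*Step 2: resampling.* Condition on all covariates and fix a regular $i$. Let $\widehat F(t)=\sum_lw_{il}1\{Y_l\leq t\}$. Replace at most $s$ specified responses by independent copies, giving $\widehat F'$. We claim that the resulting estimates satisfy
$$\|\widehat Q-\widehat Q'\|_q\leq C\omega(\sqrt{qs}+q).\tag{B.5}$$
Given the unordered pairs of old and new responses, $D_1=\sup_t|\widehat F(t)-\widehat F'(t)|$ is a maximum of at most $2s$ absolute Rademacher sums, each with variance at most $s\omega^2$. Hence $\|D_1\|_q\leq C\omega\sqrt{qs}$.

Let $f\geq2c_2>0$ on $\mathcal I$. From $e^{-v}\leq1-v/2$ on $[0,1]$, for $t'<t$ in $\mathcal I$,
$$\mathsf E\exp\big\{-[\widehat F(t)-\widehat F(t')]/\omega\big\}\leq\exp\{-c_2(t-t')/\omega\}.$$
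Markov's inequality and a union bound on a grid of mesh $\omega$ show that
$$D_2=\sup_{t'\leq t\text{ in }\mathcal I}\big\{c_2(t-t')-\widehat F(t)+\widehat F(t')\big\}$$
has $\|D_2\|_q\leq C\omega q$. If $\widehat Q\leq t<\widehat Q'$, then $\widehat F(\widehat Q)\geq\tau$ and $\widehat F(t)<\tau+D_1$. Thus $c_2(\widehat Q'-\widehat Q)\leq D_1+D_2$, and symmetry proves (B.5).

*Step 3: dyadic decomposition.* Write $\Delta_i(t)=r_i(t)+g_i(t)$, where $r_i(t)=\mathsf E[\Delta_i(t)|X_i]$. Then $0\leq r_i(t)\leq C[t-Q(X_i)]^2$. By (B.1), the $r_i$ of regular observations contribute at most $Cqn^{2\eta}$ in $L^q$. The function $g_i$ is centred, is 1-Lipschitz, and vanishes at $Q(X_i)$.

Halve the set of observations in $B^+$ repeatedly, until singletons are reached at depth $O(\log n)$. At depth $r$ there are at most $2^r$ parts, each of size at most $s_r\leq Ck2^{-r}$. Let $\mathbf Y'$ be a conditionally independent copy of $\mathbf Y$. Let $\widehat Q_i^r$ be the leave-one-out estimate at $(X_i,Z_i)$ that uses $\mathbf Y'$ on the depth-$r$ part containing $i$, and $\mathbf Y$ elsewhere. At the last depth this is the actual estimate. At depth zero it uses only $\mathbf Y'$.

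Conditional Hoeffding and (B.1) bound the $L^q$ norm of $\sum_iW(X_i)g_i(\widehat Q_i^0)$, summed over regular $i$, by $C\sqrt{qk}\cdot n^\eta\sqrt{q/k}=Cqn^\eta$.

For a part $A$ at depth $r\geq1$, consider
$$\sum_{i\in A\text{ regular}}W(X_i)\big[g_i(\widehat Q_i^r)-g_i(\widehat Q_i^{r-1})\big].$$
Neither estimate uses the original responses in $A$. Given everything else, the summands are independent, centred, and bounded by $C|\widehat Q_i^r-\widehat Q_i^{r-1}|$. The two estimates differ by resampling the sibling of $A$. Using the better of Hoeffding's inequality and the triangle inequality, followed by (B.5), the $L^q$ norm is at most
$$C\min(\sqrt{qs_r},s_r)\,\omega(\sqrt{qs_r}+q)\leq C\omega qs_r.$$
Summing over parts and depths gives $C\omega qk\log n\leq Cqn^{2\eta}$. Telescoping completes the proof. □

**PROOF OF LEMMA A.3.** Observations with $K_l>0$ are within $O(h)$ of $x$ in the continuous coordinates, and those in other discrete cells have total weight $O(kh^2)$. Hence (A.1) gives $G/k\to f_X(x)f_e(x)$. Under $\mathsf P_0$, given $z$, it follows that $\zeta^*$ has mean $\mu_0=k^{-1/2}[b(x;a)+o(1)]$, which does not depend on $z$, and variance
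$$k^{-1}\sigma^2(x;a)[1+o(1)]\int\Lambda(z,z')^2\,d\nu(z').\tag{B.6}$$

Under $\mathsf P_\beta$, the density of $Z_l$ given $(X_l,Y_l)$ relative to $\nu$ is $r(z|Y_l)$, where $r(z|y)=\prod_j[1+\beta\xi(y)z_j]$. It tends to one uniformly, because $m\beta\to0$. Thus (B.6) still holds. With $S(z)=\sum_j\theta_jz_j$,
$$\mathsf E(\Lambda_l|Y_l)=\prod_j\big[1+\beta\xi(Y_l)\theta_jz_j\big]=1+\beta\xi(Y_l)S(z)+O\big(\beta^2[S(z)^2+\|\theta\|_2^2]\big).$$
Therefore
$$\mathsf E(\zeta^*|z)=\mu_0+\beta\varrho_nS(z)+\varepsilon(z),\tag{B.7}$$
where $\varrho_n=\varrho(x)/f_e(x)+o(1)$ does not depend on $z$, and $\|\varepsilon\|_{L^2(\nu)}\leq n^{o(1)}/k$.

Now $\int S\,d\nu=0$ and $\int S^2d\nu=\|\theta\|_2^2\leq\Gamma$. Combining (B.2), (B.6) and (B.7), for $z$ drawn from $\nu$,
$$k\,\mathsf E\zeta^2=b^2+\sigma^2\Gamma+k\beta^2\|\theta\|_2^2\,\varrho^2/f_e^2+o(\Gamma).\tag{B.8}$$
Integrating over $x$ proves the formula for the ISE. Equation (B.8) also holds for the leave-one-out estimate at $(X_i,Z_i)$, since $Z_i$ has density $1+o(1)$ and is independent of the other observations.

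For that estimate, put $e_i=Y_i-Q(X_i)$. The identity of Knight (1998) reads
$$\Delta_i(Q+\zeta)=-\psi(e_i)\zeta+\int_0^\zeta\big[1\{e_i\leq t\}-1\{e_i\leq0\}\big]dt.$$
Given $Z_i$, the error $e_i$ is independent of $\zeta$, and $Y_i$ has density $f(\cdot|X_i)[1+o(1)]$. The integral thus has mean $\frac12f_e[1+o(1)]\mathsf E\zeta^2+O(\mathsf E|\zeta|^3)$, and the last term is $o(1/k)$ by (B.2).

Under $\mathsf P_0$ the linear term has mean zero. Under $\mathsf P_\beta$, let $\bar\psi(z)=\mathsf E[\psi(e_i)|Z_i=z]$. As $\mathsf E\psi(e_i)=0$,
$$|\bar\psi(z)|\leq C\sup_y|r(z|y)-1|\leq C\Big(\beta\Big|\sum_jz_j\Big|+m\beta^2\Big).$$
Hence $\|\bar\psi\|_2\leq C\beta\sqrt m\leq Cm^{1/4}k^{-1/2}$. In $\mathsf E[\psi(e_i)\zeta]=\mathsf E[\bar\psi(Z_i)\zeta]$, we may therefore replace $\zeta$ by $\mu_0+\beta\varrho_nS(Z_i)$. By (B.2), (B.7) and (4.1), the error is at most $n^{o(1)}m^{1/4}k^{-5/4}=o(1/k)$.

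Finally, $\mathsf E[\psi(e_i)S(Z_i)]=\beta\|\theta\|_1\varrho(X_i)$ and $k\beta^2\|\theta\|_1\leq C\Gamma$. It follows that
$$k\,\mathsf E[\psi(e_i)\zeta]=k\beta^2\|\theta\|_1\,\varrho^2(X_i)/f_e(X_i)+o(\Gamma).$$
Multiplying by $W(X_i)$ and averaging proves the formula for CV. □

**PROOF OF LEMMA A.4.** Put $\bar L=L+\log n$ and $\delta=\sqrt{\bar L/n}\to0$. For a column $\mathbf z$, let $V=\sum_iz_i\xi(Y_i)$.

First let $\mathbf z$ be uniform and independent of $\mathbf Y$. The three quantiles in (2.1) have weights $w_i=1$ and $w_i=1\pm\vartheta z_i$, where $\vartheta=(1-\lambda_0)/(1+\lambda_0)\geq1/3$. In each case, $\sum_iw_i[1\{Y_i\leq t\}-\tau]$ has mean $n[F_Y(t)-\tau]$.

Apply Hoeffding's and Bernstein's inequalities as in Lemma B.1. With probability at least $1-e^{-3\bar L}$, all three quantiles are within $C\delta$ of $Q_\tau$, and the centred increments on that interval are at most $C\sqrt{n\delta\bar L}=Cn\delta^{3/2}$. Each quantile then equals
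$$Q_\tau+\frac1{nf_Y(Q_\tau)}\sum_iw_i\psi(Y_i-Q_\tau)+O(\delta^{3/2}).$$
Subtracting gives
$$\widehat D=c_*|V|/n+O(\delta^{3/2}),\qquad c_*=\vartheta\sqrt{\tau(1-\tau)}/f_Y(Q_\tau).\tag{B.9}$$

By Markov's and Chebyshev's inequalities, the following hold with probability tending to one: the event in (A.5); the bound $|\sum_i\xi(Y_i)^2-n|\leq n\delta$; and the set $\mathcal N$ of columns violating (B.9) has uniform probability at most $e^{-2\bar L}\leq\pi/n$ given $\mathbf Y$. Condition on such $(\mathbf Y,\pi)$.

For $0\leq t\leq\beta$, let $\mu_t$ be the product law with means $t\xi(Y_i)$, so that $\mu_0$ now denotes the uniform law. Uniformly in $\mathbf z$,
$$\log\frac{d\mu_t}{d\mu_0}=tV-\frac{nt^2}2+O(n\delta^3).\tag{B.10}$$
Under $\mu_t$, the variable $V$ is a sum of independent bounded terms, with mean $nt+O(n\delta^2)$ and variance of order $n$. By the Berry–Esseen theorem, it lies within a sufficiently large constant of its mean with probability at least $n^{-1/2}$. Therefore
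$$\mu_0(V\geq nt-Cn\delta^2)\geq\exp(-nt^2/2-Cn\delta^3-\log n).\tag{B.11}$$

Set $\Delta=C_1(n\delta^3+\log n)$ with $C_1$ large, and take $t=\sqrt{2(L-\Delta)_+/n}$. If $L>\Delta$, the right side of (B.11) is at least $n^2e^{-L}\geq n\pi$. After removing $\mathcal N$, a set of probability greater than $\pi$ has score at least $c_*t-C\delta^{3/2}$. Every retained column has at least that score.

Since $\mathcal N$ has $g$-probability at most $1/n$, (B.9) yields $\mathsf E_g|V|\geq nt-Cn\delta^{3/2}$. This bound is trivial when $L\leq\Delta$. In both cases, $\beta nt=2\sqrt{L(L-\Delta)_+}\geq2L-2\Delta$.

After the change of sign, a retained column has density at most $2/\pi$, and $V$ becomes $|V|$. By (B.10), its divergence from $\mu_\beta$ is at most
$$\log(2/\pi)-\beta\,\mathsf E_g|V|+L+Cn\delta^3\leq\log(2n)+2\Delta+Cn\delta^{5/2}.$$
The right side is at most $C(\log n+L^{5/4}n^{-1/4})$. □

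## References

Ambroise, C. and McLachlan, G. J. (2002). Selection bias in gene extraction on the basis of microarray gene-expression data. *Proceedings of the National Academy of Sciences*, 99, 6562–6566.

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 577–580.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*, 610–626.

Chen, X., Li, D., Li, Q. and Li, Z. (2019). Nonparametric estimation of conditional quantile functions in the presence of irrelevant covariates. *Journal of Econometrics*, 212, 433–450.

Conn, D. and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics*, 46, 735–764.

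Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society, Series B*, 74, 37–65.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *ACM Symposium on Theory of Computing*, 516–525.

Hall, P., Li, Q. and Racine, J. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics*, 89, 784–789.

Hall, P., Racine, J. and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *Journal of the American Statistical Association*, 99, 1015–1026.

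Hastie, T., Tibshirani, R. and Friedman, J. (2009). *The Elements of Statistical Learning*, 2nd edition. Springer.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics*, 41, 342–369.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 755–770.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107, 1129–1139.

Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *Annals of Statistics*, 43, 1471–1497.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Artificial Intelligence and Statistics*, 1232–1240.

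Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Annals of Statistics*, 37, 2178–2201.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems*, 30.
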